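# Log-concave Maximum Likelihood in ARMA and ARMA-GARCH Models: A Short Proof of Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one short proof that the log-concave maximum likelihood estimator of Chen (2015) is strongly consistent in ARMA and ARMA-GARCH models, whether or not the innovation density is log-concave. The parameter is identified by conditioning on the past, and no result about log-concave projections is assumed. The ARMA theorem is obtained in full. For ARMA-GARCH, we prove consistency of the likelihood maximizer with no added moment condition. The final rescaling of that maximizer is treated under an integrability condition that the original argument also needs, and a weighted rescaling removes this condition.

## 1 Introduction

Chen (2015) proposed estimating the coefficients of a time series model together with its innovation density, by maximizing the likelihood over all log-concave densities. His main result is strong consistency for ARMA and ARMA-GARCH processes (Theorems 2.3 and 3.2; our numbering follows the arXiv version).

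His proof maximizes out the density and studies the resulting functional of the residual distribution. From Dümbgen, Samworth and Schuhmacher (2011) it takes the weak upper semicontinuity of this functional, its continuity in the Mallows distance, a strict inequality under convolution, and a characterization of the maximizing density. The GARCH case requires a further strict inequality for scale mixtures, proved by discretization and a comparison of integrated distribution functions. Barber and Samworth (2021) later made the continuity theorem quantitative, but we know of no other proof for time series.

We keep the density in the criterion and extract a joint limit point of the estimated density and parameter, in the manner of Wald (1949). This has three consequences:

(a) Identification takes a few lines. Given the past, a residual is an affine function of the current innovation, and log-concavity is preserved by affine maps. This replaces the convolution and scale mixture inequalities.

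(b) The parameter and the density converge in the same step. Weak convergence of the residual distributions suffices, so Mallows distances do not appear.

(c) One argument covers both models. Beyond textbook probability, we quote only the uniform ergodic theorem and basic facts about stationary GARCH processes.

We fall short of Chen's statements in one place. His ARMA-GARCH estimator is rescaled, after the maximization, by the mean square of the residuals. We prove that this scalar converges under a condition (E), which holds for every pure GARCH model and every model with finite variance. His argument for this step also requires (E), which does not follow from his assumptions; see Section 3.2.

Sections 2 and 3 state the results for ARMA and ARMA-GARCH models. The appendix contains the proofs and the sources of their ingredients.

## 2 ARMA models

Let $\{\epsilon_t\}$ be i.i.d. with distribution $Q_0$. We observe $X_1,\dots,X_n$ from the stationary solution of
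$$X_t=\sum_{i=1}^p a_iX_{t-i}+\sum_{i=1}^q b_i\epsilon_{t-i}+\epsilon_t .$$
The parameter $\theta=(a,b)\in\Theta\subseteq\mathbb R^{p+q}$ has true value $\theta_0$.

### 2.1 The log-concave maximum likelihood estimator

Let $\Phi_0$ be the set of upper semicontinuous concave functions $\phi:\mathbb R\to[-\infty,\infty)$ with $\int e^\phi=1$. From fixed initial values, compute
$$\tilde\eta_t(\theta)=X_t-\sum_{i=1}^p a_iX_{t-i}-\sum_{i=1}^q b_i\tilde\eta_{t-i}(\theta). \tag{2.1}$$
The log-concave maximum likelihood estimator (LCMLE) is $(\hat f_n,\hat\theta_n)$, where $(\log\hat f_n,\hat\theta_n)$ maximizes $n^{-1}\sum_{t=1}^n\phi(\tilde\eta_t(\theta))$ over $\Phi_0\times\Theta$. Chen replaces the constraint $\int e^\phi=1$ by a Lagrange term, which gives the same maximizers.

### 2.2 Theoretical properties

Put $A_\theta(z)=1-\sum a_iz^i$ and $B_\theta(z)=1+\sum b_iz^i$. We keep Chen's labels for the assumptions.

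- **(A.1\*)** $Q_0$ is not a point mass and has a finite first moment.
- **(A.2)** $\Theta$ is closed and contains $\theta_0$.
- **(A.4)** For every $\theta\in\Theta$, the polynomial $A_\theta B_\theta$ has no zero in $\{|z|\le1\}$.
- **(A.5)** If $p,q>0$, then $A_{\theta_0}$ and $B_{\theta_0}$ are coprime and $(a_{0p},b_{0q})\ne(0,0)$.

Let $f_0^*$ be the log-concave density maximizing $\int\log f\,dQ_0$. Corollary 4.3 shows that it exists and is unique.

**Theorem 2.1 (Consistency in ARMA).** *Assume (A.1\*), (A.2), (A.4) and (A.5). Almost surely, the LCMLE exists for all large $n$, and every sequence of LCMLEs satisfies*
$$\hat\theta_n\to\theta_0\qquad\text{and}\qquad\int|\hat f_n-f_0^*|\to0 .$$

**Remark.** By (A.4), the reciprocals of the zeros of $A_\theta$ and $B_\theta$ lie in the unit disc. So $\Theta$ is bounded, and Chen's assumption (A.3) is automatic. Theorem 2.1 therefore contains his Theorem 2.3 and Corollary 2.4, and their extension to innovations without a density.

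## 3 ARMA-GARCH models

The model is now
$$X_t=\sum_{i=1}^p a_iX_{t-i}+\sum_{i=1}^q b_i\eta_{t-i}+\eta_t,\qquad \eta_t=\sigma_t\epsilon_t,\qquad \sigma_t^2=c+\sum_{i=1}^r\alpha_i\eta_{t-i}^2+\sum_{i=1}^s\beta_i\sigma_{t-i}^2,$$
with $c>0$ and $\alpha_i,\beta_i\ge0$. The true value of $\theta=(a,b,c,\alpha,\beta)$ is $\theta_0=(a_0,b_0,c_0,\alpha_0,\beta_0)$.

### 3.1 The log-concave maximum likelihood estimator

Put $\xi_t=\sqrt{c_0}\,\epsilon_t$ and $h_t=\sigma_t/\sqrt{c_0}$. The same process then has innovations $\xi_t$, volatility $h_t$ and parameter $\theta_0'=(a_0,b_0,1,\alpha_0/c_0,\beta_0)$. Chen accordingly maximizes over a set $\Theta'$ of parameters with $c=1$.

With $\tilde\eta_t$ as in (2.1) and fixed nonnegative initial variances, let
$$\tilde h_t^2(\theta)=1+\sum_{i=1}^r\alpha_i\tilde\eta_{t-i}^2(\theta)+\sum_{i=1}^s\beta_i\tilde h_{t-i}^2(\theta),\qquad \tilde\xi_t(\theta)=\frac{\tilde\eta_t(\theta)}{\tilde h_t(\theta)} .$$
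Let $(\hat\phi_n,\hat\theta_n')$ maximize, over $\Phi_0\times\Theta'$,
$$l_n(\phi,\theta)=\frac1n\sum_{t=1}^n\bigl\{\phi(\tilde\xi_t(\theta))-\log\tilde h_t(\theta)\bigr\}.$$
Write $\hat\theta_n'=(\hat a,\hat b,1,\hat\alpha',\hat\beta)$. The original scale is restored by
$$\hat c_n=\frac{\sum_{t=1}^n w_t\,\tilde\xi_t^2(\hat\theta_n')}{\sum_{t=1}^n w_t},\qquad \hat\theta_n=(\hat a,\hat b,\hat c_n,\hat c_n\hat\alpha',\hat\beta),\qquad \hat f_n(x)=\sqrt{\hat c_n}\,e^{\hat\phi_n(\sqrt{\hat c_n}\,x)} .$$
Chen's LCMLE has weights $w_t\equiv1$.

### 3.2 Theoretical properties

Put $\mathcal A_\theta(z)=\sum\alpha_iz^i$ and $\mathcal B_\theta(z)=1-\sum\beta_iz^i$. We assume (A.4) on $\Theta'$, (A.5), and the following.

- **(B.1\*)** $\mathbb E\epsilon_t^2=1$, and $Q_0$ is not concentrated on two points.
- **(B.2)** $\Theta'$ is compact and contains $\theta_0'$.
- **(B.3)** $\sum\beta_i<1$ on $\Theta'$.
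- **(B.4)** The true GARCH process is strictly stationary and ergodic.
- **(B.5)** If $s>0$, then $\mathcal A_{\theta_0}$ and $\mathcal B_{\theta_0}$ are coprime, $\mathcal A_{\theta_0}(1)\ne0$ and $\alpha_{0r}+\beta_{0s}\ne0$.

**Theorem 3.1 (Consistency in ARMA-GARCH).** *Let $g^*(x)=c_0^{-1/2}f_0^*(c_0^{-1/2}x)$. Under these assumptions, almost surely, $l_n$ has a maximizer for all large $n$, and every sequence of maximizers satisfies*
$$\hat\theta_n'\to\theta_0'\qquad\text{and}\qquad\int(1+x^2)\,\bigl|e^{\hat\phi_n(x)}-g^*(x)\bigr|\,dx\to0 .$$

Let $\xi_t(\theta)$ be the stationary version of $\tilde\xi_t(\theta)$, defined in (4.3). For the rescaling we consider one more condition.

- **(E)** $\mathbb E\sup_{\theta\in V}\xi_t^2(\theta)<\infty$ for some compact neighborhood $V$ of $\theta_0'$ in $\Theta'$.

**Corollary 3.2 (Rescaling).** *In the setting of Theorem 3.1, suppose that either*

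*(i) $w_t\equiv1$ and (E) holds, as it does whenever $p=q=0$ or $\mathbb E\eta_t^2<\infty$; or*

*(ii) $w_t=\bigl(1+\sum_{j=1}^{t-1}e^{-\sqrt j}|X_{t-j}|\bigr)^{-2}$.*

*Then almost surely $\hat\theta_n\to\theta_0$ and $\int|\hat f_n-f_0^*|\to0$. If $Q_0$ has a log-concave density, then also $\int x^2\hat f_n(x)\,dx\to1$.*

**Remarks.**

1. Chen displays a particular box for $\Theta'$. That box satisfies (A.4) and (B.3) only if $p=q=s=0$, a case covered by (i). His proof uses both conditions on $\Theta'$, so we allow any compact set on which they hold.

2. Chen's Theorem 3.2 asserts case (i) without (E), and **we do not prove this**. Part (h) of his proof refers to an argument that applies the ergodic theorem to a supremum over a neighborhood of the true parameter. That argument gives a finite bound only under (E). What remains open here is the convergence of the unweighted scalar $\hat c_n$ when (E) fails, which requires both $p+q>0$ and $\mathbb E\eta_t^2=\infty$.

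3. Condition (E) can fail. Take AR(1)-ARCH(1) with standard normal innovations, $a_{01}=0$ and $c_0=\alpha_{01}=1$. This process is strictly stationary with $\mathbb EX_t^2=\infty$. Suppose $V$ contains all parameters with $|a_1|\le\delta$ and $\alpha_1=1$. On the event $\{|X_{t-2}|\ge1,\ |\epsilon_{t-1}|\le\delta/2\}$ we may choose $a_1=X_{t-1}/X_{t-2}$, which gives $\xi_t(\theta)=X_t-a_1X_{t-1}$. Its conditional second moment given the past is at least $\sigma_t^2\ge\epsilon_{t-1}^2X_{t-2}^2$, which has infinite expectation on that event.

4. The weights in (ii) adapt the self-weighting of Ling (2007); see also Zhu and Ling (2011). They enter only through $\hat c_n$.

## 4 Appendix

### 4.1 Preliminaries

For a distribution $Q$, write $Q\phi=\int\phi\,dQ$ and $L(Q)=\sup_{\phi\in\Phi_0}Q\phi$.

The first three results are essentially known, and we prove them in full. The envelope (4.1) is due to Devroye (1984). Lipschitz majorants, selection of a pointwise limit and the Skorokhod–Fatou step are used by Dümbgen et al. (2011); the envelope makes them short on the real line. For the uniqueness argument, see also Cule and Samworth (2010).

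**Lemma 4.1 (Envelope).** *If $\phi\in\Phi_0$ has its maximum at $m$ and $H=e^{\phi(m)}$, then*
$$\phi(x)\le1+\log H-H|x-m|. \tag{4.1}$$
*Moreover, $L(Q)$ is the supremum of $Q\phi$ over the Lipschitz members of $\Phi_0$.*

*Proof.* The maximum is attained because $\phi$ is upper semicontinuous and tends to $-\infty$ at $\pm\infty$. If $D=\phi(m)-\phi(x)$ is finite, concavity between $m$ and $x$ gives
$$1\ge H|x-m|\int_0^1e^{-Dv}\,dv\ge\frac{H|x-m|}{1+D},$$
which is (4.1).

For $k\ge H$, put $\phi_k(x)=\sup_y\{\phi(y)-k|x-y|\}$. This function is concave and $k$-Lipschitz, and lies below the right side of (4.1). It decreases to $\phi$ as $k\to\infty$, by upper semicontinuity. Hence $I_k=\int e^{\phi_k}\to1$, while $\phi_k-\log I_k\in\Phi_0$ and $Q(\phi_k-\log I_k)\ge Q\phi-\log I_k$. □

**Lemma 4.2 (Compactness).** *Let $P_n\to P$ weakly, where $P$ is not a point mass. Let $\phi_n\in\Phi_0$ satisfy $\liminf P_n\phi_n>-\infty$. Then there is $\phi\in\Phi_0$ such that, along a subsequence,*
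$$\int(1+x^2)\,|e^{\phi_n}-e^{\phi}|\,dx\to0\qquad\text{and}\qquad\limsup P_n\phi_n\le P\phi .$$

*Proof.* There are two bounded open intervals, a positive distance apart, that both have positive $P$-mass. So for some $\kappa>0$ and all large $n$, we have $\int|x-m|\,dP_n(x)\ge\kappa(1+|m|)$ for every $m$. By (4.1),
$$P_n\phi_n\le1+\log H_n-\kappa H_n(1+|m_n|).$$
Thus $H_n$ stays in a compact subset of $(0,\infty)$, and $m_n$ is bounded. By (4.1) again, $\phi_n(x)\le C-|x|/C$ for a constant $C$.

The densities $e^{\phi_n}$ are unimodal and uniformly bounded. By Helly's theorem, a subsequence converges pointwise to some $e^\psi$, and $\psi$ is concave. Let $\phi$ be the upper semicontinuous hull of $\psi$; it differs from $\psi$ at no more than two points. Dominated convergence gives the first assertion and $\phi\in\Phi_0$.

Suppose $x_n\to x$. Choose $y\ne x$ with $\psi(y)>-\infty$, and let $0<\lambda<1$. For large $n$, the point $v=\lambda x+(1-\lambda)y$ equals $\lambda_nx_n+(1-\lambda_n)y$ with $\lambda_n\to\lambda$. Concavity gives
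$$\lambda\limsup\phi_n(x_n)+(1-\lambda)\psi(y)\le\psi(v).$$
Letting $\lambda\uparrow1$ yields $\limsup\phi_n(x_n)\le\phi(x)$. Finally, take $Z_n\sim P_n$ and $Z\sim P$ with $Z_n\to Z$ almost surely, and apply Fatou's lemma to $C-\phi_n(Z_n)\ge0$. □

**Corollary 4.3.** *If $Q$ is not a point mass and has a finite first moment, then $L(Q)$ is finite and is attained by exactly one log-concave density $f_Q$.*

*Proof.* The Laplace density shows that $L(Q)>-\infty$. Lemma 4.2, applied with $P_n=Q$ to a maximizing sequence, shows that $L(Q)$ is attained and finite.

If $\phi_1$ and $\phi_2$ both attain it, then $\chi=(\phi_1+\phi_2)/2$ has $Q\chi=L(Q)$. So $\chi$ is finite on a nondegenerate interval, and $I=\int e^\chi\in(0,1]$ by the Cauchy–Schwarz inequality. Since $\chi-\log I\in\Phi_0$, maximality forces $I=1$. Equality in Cauchy–Schwarz gives $e^{\phi_1}=e^{\phi_2}$ almost everywhere. □

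The next lemma is the identification step. For $S\equiv1$ it corresponds to Theorem 3.5 of Dümbgen et al. (2011). Its proof uses the conditioning familiar from parametric quasi-likelihood theory (e.g. Francq and Zakoïan, 2004).

**Lemma 4.4 (Conditioning).** *Let $\xi\sim Q$, with $Q$ as in Corollary 4.3. Let the pair $(S,M)$ be independent of $\xi$, with $S>0$ and $\mathbb E|\log S|<\infty$. If some $\phi\in\Phi_0$ satisfies*
$$\mathbb E\{\phi(S\xi+M)+\log S\}\ge L(Q),$$
*then $(S,M)$ is almost surely constant.*

*Proof.* Let $Y$ have density $e^\phi$. For $\lambda>0$ and $\mu\in\mathbb R$, the function $x\mapsto\phi(\lambda x+\mu)+\log\lambda$ is the log-density of $(Y-\mu)/\lambda$, and it belongs to $\Phi_0$. So the conditional expectation given $(S,M)=(\lambda,\mu)$ is at most $L(Q)$.

By hypothesis, it must equal $L(Q)$ for almost every value $(\lambda,\mu)$. For each such value, $(Y-\mu)/\lambda$ has density $f_Q$. Comparing variances determines $\lambda$, and comparing means then determines $\mu$. □

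We quote two standard facts.

**(F1)** Let $\{g_t\}$ be a stationary ergodic sequence of random continuous functions on a compact subset of $\mathbb R^d$, with $\mathbb E\sup|g_1|<\infty$. Then almost surely $n^{-1}\sum_{t=1}^ng_t$ converges uniformly to the continuous function $\mathbb Eg_1$ (Ranga Rao, 1962).

**(F2)** In a strictly stationary GARCH process with $\mathbb E\epsilon_t^2<\infty$, the volatility $\sigma_t$ is a fixed measurable function of $(\epsilon_{t-1},\epsilon_{t-2},\dots)$, and $\mathbb E|\eta_t|^u<\infty$ for some $u\in(0,1]$ (Bougerol and Picard, 1992; Berkes, Horváth and Kokoszka, 2003, Lemma 2.3). The volatility depends only on the squared innovations, so these need not be centered.

### 4.2 Proofs

We regard ARMA as the case $r=s=0$, $c_0=1$, $h_t\equiv1$, with $\Theta'$ identified with $\Theta$. In that case we take $u=1$, and use only (A.1\*) about $Q_0$.

Let $\mathcal G_t=\sigma(\xi_j:j\le t)$, and let $\|\cdot\|$ be the supremum norm over $\Theta'$. A subscript $0$ on a polynomial refers to $\theta_0'$. Expand
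$$\frac{A_\theta(z)B_0(z)}{B_\theta(z)A_0(z)}=1+\sum_{j\ge1}d_j(\theta)z^j,\qquad\frac{\mathcal A_\theta(z)}{\mathcal B_\theta(z)}=\sum_{j\ge1}\gamma_j(\theta)z^j,$$
and put $\gamma_{0j}=\gamma_j(\theta_0')$. The stationary solutions of the residual recursions are
$$\eta_t(\theta)=\eta_t+\sum_{j\ge1}d_j(\theta)\eta_{t-j},\qquad h_t^2(\theta)=\frac1{\mathcal B_\theta(1)}+\sum_{j\ge1}\gamma_j(\theta)\eta_{t-j}^2(\theta)\ge1. \tag{4.2}$$
At $\theta_0'$ they equal $\eta_t$ and $h_t^2$. Define
$$\xi_t(\theta)=\frac{\eta_t(\theta)}{h_t(\theta)}=S_t(\theta)\,\xi_t+M_t(\theta),\qquad S_t(\theta)=\frac{h_t}{h_t(\theta)},\qquad M_t(\theta)=\frac{\eta_t(\theta)-\eta_t}{h_t(\theta)}. \tag{4.3}$$
The pair $(S_t(\theta),M_t(\theta))$ is $\mathcal G_{t-1}$-measurable, hence independent of $\xi_t$.

The following lemma collects what we need about the models. Its arguments are the usual ones; compare Francq and Zakoïan (2004) and Chen (2015).

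**Lemma 4.5.** *(i) The functions in (4.2) are almost surely continuous, and $\mathbb E\|\log h_t(\cdot)\|<\infty$. Almost surely,*
$$\|\tilde\xi_t(\cdot)-\xi_t(\cdot)\|+\|\log\tilde h_t(\cdot)-\log h_t(\cdot)\|\to0 .$$

*(ii) If $(S_t(\theta),M_t(\theta))$ is almost surely constant, then $\theta=\theta_0'$.*

*Proof.* (i) By (A.4), (B.3) and compactness, there is $\rho\in(0,1)$ such that no $A_\theta B_\theta\mathcal B_\theta$ vanishes in $\{|z|\le1/\rho\}$. By Cauchy's estimates, $d_j$, $\gamma_j$ and the Taylor coefficients of $1/B_\theta$ and $1/\mathcal B_\theta$ are $O(\rho^j)$, uniformly in $\theta$.

Subadditivity of $x^u$ and $x^{u/2}$ now shows that the series (4.2) converge uniformly almost surely, and that $\mathbb E\|\eta_t(\cdot)\|^u$ and $\mathbb E\|h_t(\cdot)\|^u$ are finite. This proves the first sentence. By the Borel–Cantelli lemma, it also gives $\|\eta_t(\cdot)\|=O(t^{1/u})$ almost surely.

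For $t>p$, the difference $\tilde\eta_t(\theta)-\eta_t(\theta)$ solves the homogeneous recursion with polynomial $B_\theta$, so it is uniformly $O(\rho^t)$. Then $\tilde h_t^2(\theta)-h_t^2(\theta)$ solves the recursion with polynomial $\mathcal B_\theta$ and forcing term $O(t^{1/u}\rho^t)$, so it is uniformly $O(t^{1+1/u}\rho^t)$. Both volatilities are at least $1$. The displayed sum is therefore at most
$$\|\tilde\eta_t(\cdot)-\eta_t(\cdot)\|+(1+\|\eta_t(\cdot)\|)\,\|\tilde h_t^2(\cdot)-h_t^2(\cdot)\|\to0 .$$

(ii) Suppose a polynomial of degree at most two with $\mathcal G_{k-1}$-measurable coefficients vanishes almost surely at $\eta_k=h_k\xi_k$. Conditioning on $\mathcal G_{k-1}$ and using (B.1\*) shows that its coefficients vanish almost surely. For degree at most one, (A.1\*) suffices.

Let $(S_t(\theta),M_t(\theta))=(\lambda,\mu)$ and $\nu=\mu/\lambda$. Then
$$\sum_{j\ge1}d_j\eta_{t-j}=\nu h_t .$$
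Suppose that not all $d_j$ vanish. If $h_t\equiv1$ or $\nu=0$, the first nonzero $d_j$ contradicts the observation above. Otherwise, take the first $j$ with $(d_j,\gamma_{0j})\ne(0,0)$. Squaring gives
$$(d_j\eta_{t-j}+R)^2=\nu^2(\gamma_{0j}\eta_{t-j}^2+R'),$$
where $R$ and $R'\ge1$ are $\mathcal G_{t-j-1}$-measurable. Hence $R^2=\nu^2R'>0$, $d_jR=0$ and $d_j^2=\nu^2\gamma_{0j}$. This forces $d_j=\gamma_{0j}=0$, a contradiction.

Thus $A_\theta B_0=A_0B_\theta$. Coprimality gives $(A_\theta,B_\theta)=(GA_0,GB_0)$ for a polynomial $G$ with $G(0)=1$. Since $\deg A_0=p$ or $\deg B_0=q$, we get $G=1$.

Now $\eta_t(\theta)=\eta_t$. Applying the same observation to $h_t^2=\lambda^2h_t^2(\theta)$, one lag at a time, gives
$$\mathcal A_0/\mathcal B_0=\lambda^2\mathcal A_\theta/\mathcal B_\theta\qquad\text{and}\qquad\mathcal B_\theta(1)=\lambda^2\mathcal B_0(1).$$
By (B.5) and the same degree argument, $\mathcal B_\theta=\mathcal B_0$; this is trivial if $s=0$. Hence $\lambda=1$ and $\mathcal A_\theta=\mathcal A_0$. □

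**Proof of Theorems 2.1 and 3.1.** Let $Q$ be the law of $\xi_t$. A change of scale shows that $f_Q=g^*$. Let $P_{n,\theta}$ be the empirical distribution of $\tilde\xi_1(\theta),\dots,\tilde\xi_n(\theta)$, and let $P_\theta$ be the law of $\xi_1(\theta)$. By (4.3), $P_\theta$ is not a point mass.

**(a) Ergodic averages.** Apply (F1) to $\log h_t(\theta)$ on $\Theta'$, and to $e^{iv\xi_t(\theta)}$ for $(\theta,v)\in\Theta'\times[-N,N]$, $N=1,2,\dots$. Combine this with Lemma 4.5(i) and Lévy's continuity theorem. On a single event of probability one, whenever $\theta_n\to\theta$ along a subsequence,
$$P_{n,\theta_n}\to P_\theta\ \text{weakly}\qquad\text{and}\qquad\frac1n\sum_{t=1}^n\log\tilde h_t(\theta_n)\to\mathbb E\log h_1(\theta). \tag{4.4}$$
By compactness, for all large $n$ no $P_{n,\theta}$ is a point mass. For such an $n$, take a maximizing sequence for $l_n$ whose parameters converge. Lemma 4.2 then yields a maximizer.

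**(b) The lower bound.** For Lipschitz $\phi\in\Phi_0$, the strong law, Lemma 4.5(i) and (4.4) give $l_n(\phi,\theta_0')\to Q\phi-\mathbb E\log h_1$ almost surely. By Lemma 4.1, countably many such $\phi$ suffice to approach $L(Q)$. So almost surely
$$\liminf l_n(\hat\phi_n,\hat\theta_n')\ge L(Q)-\mathbb E\log h_1. \tag{4.5}$$

**(c) The limit points.** Fix an outcome for which (4.4) and (4.5) hold. Any subsequence has a further subsequence along which $\hat\theta_n'$ converges to some $\theta\in\Theta'$. By (4.4) and (4.5), Lemma 4.2 applies to $P_{n,\hat\theta_n'}$ and $\hat\phi_n$. The limit $\phi\in\Phi_0$ that it provides satisfies
$$P_\theta\phi-\mathbb E\log h_1(\theta)\ge L(Q)-\mathbb E\log h_1 .$$
By (4.3), this says that
$$\mathbb E\bigl\{\phi\bigl(S_1(\theta)\xi_1+M_1(\theta)\bigr)+\log S_1(\theta)\bigr\}\ge L(Q).$$
Lemma 4.4 shows that $(S_1(\theta),M_1(\theta))$ is constant, so $\theta=\theta_0'$ by Lemma 4.5(ii). The inequality now reads $Q\phi\ge L(Q)$, so $e^\phi=g^*$.

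Every subsequence thus has a further subsequence along which both asserted limits hold. This proves the two theorems. □

**Proof of Corollary 3.2.** It suffices to show that $\hat c_n\to c_0$. The first two assertions then follow from Theorem 3.1, because rescaling a density is an $L_1$ isometry that is strongly continuous in the scale. Also,
$$\int x^2\hat f_n=\hat c_n^{-1}\int x^2e^{\hat\phi_n}\to\int x^2f_0^* .$$
If $Q_0$ has a log-concave density, that density is $f_0^*$ by Jensen's inequality, so this limit is $1$.

In the averages below, Lemma 4.5(i) and Minkowski's inequality allow us to replace $\tilde\xi_t(\theta)$ by $\xi_t(\theta)$, since $w_t\le1$.

**(a) Unit weights.** Under (E), we apply (F1) on $V$ to get $n^{-1}\sum_t\xi_t^2(\hat\theta_n')\to\mathbb E\xi_1^2=c_0$.

If $\mathbb E\eta_t^2<\infty$, then (E) follows from $|\xi_t(\theta)|\le|\eta_t(\theta)|$ and (4.2).

If $p=q=0$, we use a standard bound on volatility ratios (cf. Francq and Zakoïan, 2004). Choose $\tau\in(\rho^{u/2},1)$. Let $V$ consist of the $\theta\in\Theta'$ whose coordinates are at least $\tau$ times those of $\theta_0'$. Each $\gamma_j$ is a polynomial of degree at most $j$ with nonnegative coefficients, so $\gamma_j\ge\tau^j\gamma_{0j}$ on $V$. Writing $x_j=\gamma_{0j}\eta_{t-j}^2$, we have on $V$
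$$x_j/h_t^2(\theta)\le\min(x_j,\tau^{-j})\le\tau^{-j}x_j^{u/2}.$$
The expectations on the right are summable, so $\mathbb E\sup_VS_t^2<\infty$. Since $M_t=0$ and $S_t(\cdot)$ is independent of $\xi_t$, condition (E) holds.

**(b) Self-weighting.** Put $W_t=1+\sum_{j\ge1}e^{-\sqrt j}|X_{t-j}|$. This is $\mathcal G_{t-1}$-measurable, and it is finite because $\mathbb E|X_t|^u<\infty$. Moreover,
$$W_t-w_t^{-1/2}=\sum_{j\ge0}e^{-\sqrt{t+j}}|X_{-j}|\to0,$$
so $w_tW_t^2\to1$ almost surely.

Let $K$ denote a generic constant. By (4.2) and the bound $|\eta_t|\le K\sum_{j\ge0}\rho^j|X_{t-j}|$,
$$\|\xi_t(\cdot)\|\le K(1+|\xi_t|)\Bigl(1+\sum_{j\ge1}\rho^{j/2}|\eta_{t-j}|\Bigr)\le K(1+|\xi_t|)\,W_t .$$
Hence (F1) applies to $W_t^{-2}\xi_t^2(\theta)$ on all of $\Theta'$. It follows that
$$\frac1n\sum_{t=1}^nw_t\,\xi_t^2(\hat\theta_n')\to c_0\,\mathbb EW_1^{-2}\qquad\text{and}\qquad\frac1n\sum_{t=1}^nw_t\to\mathbb EW_1^{-2}>0 .$$
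Taking the ratio gives $\hat c_n\to c_0$. □
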